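# Embedded Ensembles: Joint Size–Width Limit and the Optimal Number of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedded ensemble, such as a BatchEnsemble or a Monte-Carlo dropout ensemble, trains $M$ models that share the weights of one network of width $N$. Velikanov et al. (2022) showed that with centered modulations and fixed $M$ it behaves as an ordinary independent ensemble when $N\to\infty$. They also found experimentally that at finite width its performance peaks at a size $M$ that grows with $N$. We prove a scaling law that determines this optimum. For any depth, any smooth activation and loss, and any fixed number of SGD steps, the test risk equals
$$R(M/N)+\frac{V(M/N)}{M}+O\Big(\frac1N+\frac1{M^2}\Big)$$
for two smooth functions $R$ and $V$, uniformly from $M=1$ up to any fixed multiple of $N$. The models remain asymptotically independent throughout this range, but weight sharing changes their common law. Outside degenerate cases, the optimal size is either $\sqrt{NV(0)/R'(0)}$ or proportional to $N$. Both cases occur. In the second, the embedded ensemble outperforms independent ensembles of every size.

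## 1 Introduction

Averaging several neural networks reliably improves predictions, but its cost grows with the number of networks. Embedded ensembles (EEs) reduce the storage cost by sharing almost all weights. Each model owns only a set of *modulations*, which rescale the neurons of a common reference network.

For an independent ensemble, more models are always better. For an EE this fails, and one has to choose the number of models. Velikanov et al. (2022) set out to understand how performance depends on this number and on the width. They identified an *independent regime*, obtained by centering the modulations of the last hidden layer. In their experiments in this regime, accuracy rises and then falls with $M$, and the peak moves to the right in wider networks.

Their theory sends $N\to\infty$ at fixed $M$. In that limit the models do not interact, so the peak disappears. Locating it requires a limit in which both sizes grow, with an error smaller than the gain $1/M$ from averaging.

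**Our contribution.** We construct this limit for BatchEnsembles and MC dropout ensembles of arbitrary depth.

- We prove that the trained models are asymptotically i.i.d., with a law that depends smoothly on the ratio $M/N$. The error is $O(1/N)$, uniformly from a single model to $M\asymp N$.
- We deduce the scaling law for the risk and find two regimes of the optimal size. In the *square-root regime* we determine the leading constant, which can be read off from ensembles of one and two models. In the *linear regime* the EE beats even an infinite independent ensemble.
- We realize the square-root regime at every depth $L\ge2$. We realize the linear regime on targets that the EE learns from $O(d\log d)$ samples in dimension $d$, while infinitely wide independent ensembles cannot learn them to arbitrary accuracy from any fixed polynomial number.

## 2 Related Work

Weight-sharing ensembles include MC dropout (Gal and Ghahramani, 2016), BatchEnsemble (Wen et al., 2020) and TabM (Gorishniy et al., 2025). Degradation with many models has also been observed in related architectures (Havasi et al., 2021; Zhang et al., 2021). Zamyatin et al. (2026) study the diversity of BatchEnsemble models. The closest work is Velikanov et al. (2022), whose architecture and update rule we use. We know of no published result that determines the optimal size.

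Infinite-width training is described by the Neural Tangent Kernel (NTK; Jacot et al., 2018; Lee et al., 2019), and more generally by tensor programs (Yang, 2020; Yang and Hu, 2021). If only the last post-activations are modulated, an EE with $M\asymp N$ is a tensor program, and that theory gives a limit without a rate. With other modulations, each model has its own forward pass. The program length then grows with $N$, and the theory does not apply. For Bayesian networks, Yang et al. (2023) observed that taking the number of outputs proportional to the width restores representation learning.

Our proof borrows three ideas. Moment bounds on all derivatives of a program are due to Golikov and Yang (2022). The dominance of trees is familiar from diagram expansions (Bayati et al., 2015; Dyer and Gur-Ari, 2020). Interpolating between a system and two disjoint subsystems is the method of Guerra and Toninelli (2002). The new ingredients are a locality bound for the derivatives and the resulting comparison principle (Propositions 8 and 9).

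## 3 Embedded Ensembles

The reference network has $L\ge1$ hidden layers of width $N$. On an input $\mathbf x\in\mathbb R^d$, model $\alpha\in\{1,\dots,M\}$ computes
$$
\begin{aligned}
z^1_{\alpha j}&=\frac1{\sqrt d}\sum_iW^1_{ij}x_i+b^1_j,&\qquad x^l_{\alpha j}&=u^l_{\alpha j}\,\phi(v^l_{\alpha j}z^l_{\alpha j}),\\
z^{l+1}_{\alpha j}&=\frac1{\sqrt N}\sum_iW^{l+1}_{ij}x^l_{\alpha i}+b^{l+1}_j,& f_\alpha(\mathbf x)&=\frac1{\sqrt N}\sum_jc_j\,x^L_{\alpha j}.
\end{aligned}\tag{1}
$$
The parameters $W^l,b^l$ and the readout $c$ are shared. The modulations $u^l_\alpha,v^l_\alpha$ are individual. The ensemble predicts $f^{\rm ens}=\frac1M\sum_\alpha f_\alpha$.

**BatchEnsembles.** The modulations are trained together with the shared weights.

**MC dropout ensembles.** Here $v\equiv1$, and the masks $u$ keep their initial values.

### 3.1 Training of Embedded Ensembles

At each of $T$ steps, all models receive the same batch $\{(\mathbf x_b,y_b)\}_{b=1}^B$. Every parameter $\vartheta$ is updated by
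$$
\vartheta\leftarrow\vartheta-\eta\,\frac{\partial\mathcal L}{\partial\vartheta},\qquad \mathcal L=\sum_{\alpha=1}^M\frac1B\sum_{b=1}^B\ell\big(f_\alpha(\mathbf x_b),y_b\big).\tag{2}
$$
This is the gradient scaling $\gamma(M)=M$ that Velikanov et al. prescribe for the independent regime. The rate $\eta\ge0$ may depend on the step and on the parameter group ($W^l,b^l,c,u^l$ or $v^l$). A zero rate freezes the group.

Call a function *tame* if it is $C^\infty$ and each of its derivatives has polynomial growth. We make three assumptions.

- **(H1)** The activation $\phi$ is tame, and $\ell(\cdot,y)$ is tame uniformly in $y$. This covers tanh, GELU and softplus, and the square and logistic losses.
- **(H2)** The initial parameters are independent, with $W^l_{ij}\sim\mathcal N(0,1)$. Each other group is i.i.d. from a fixed law with all moments finite, possibly a constant. The law of $u^L_{\alpha j}$ is symmetric with variance one.
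- **(H3)** The numbers $L,T,B,d$ and the learning rates do not depend on $M$ or $N$. Inputs and labels lie in a fixed bounded set.

Implied constants may depend on these data and on an arbitrary fixed number $\bar\rho>0$. They never depend on $M$ or $N$.

## 4 Theoretical Analysis

We begin informally. A shared weight such as $c_j$ receives $M$ gradient contributions of size $N^{-1/2}$ with random signs, so it moves by about $\sqrt{M/N}$. The natural parameter is therefore $\rho=M/N$, and for $\rho>0$ we cannot expect a constant NTK. Adding models lowers the variance of the ensemble, but it also changes what each model learns.

### 4.1 Outputs in the joint limit

Fix the training data and a finite list of inputs. Let $\mathbf f_\alpha$ be the vector of outputs of model $\alpha$ on these inputs after training. We write $\pi(\psi)=\int\psi\,d\pi$.

**Theorem 1 (Outputs $f_\alpha$).** *There are probability laws $\pi_\rho$, $\rho\ge0$, such that the following hold for all tame $\psi,\psi_1,\dots,\psi_q$.*

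1. ***(Joint limit)*** *Uniformly in $1\le M\le\bar\rho N$,*
$$\mathbb E\,\psi(\mathbf f_1)=\pi_{M/N}(\psi)+O(1/N).$$
2. ***(Independence)*** *Uniformly in $q\le M\le\bar\rho N$,*
$$\mathbb E\prod_{\alpha=1}^q\psi_\alpha(\mathbf f_\alpha)=\prod_{\alpha=1}^q\pi_{M/N}(\psi_\alpha)+O(1/N).$$
3. ***(Smoothness)*** *The map $\rho\mapsto\pi_\rho(\psi)$ is $C^\infty$ on $[0,\infty)$, and*
$$\partial_\rho\pi_\rho(\psi)\big|_{\rho=0}=\lim_{N\to\infty}N\big(\mathbb E_{M=2}\,\psi(\mathbf f_1)-\mathbb E_{M=1}\,\psi(\mathbf f_1)\big).\tag{3}$$

Taking $M=1$ shows that $\pi_0$ is the infinite-width law of an isolated reference network. The fixed-$M$ theory thus describes the endpoint $\rho=0$ of a family of limits.

### 4.2 Two regimes of the optimal ensemble size

Let $\mu_\rho(\mathbf x)$ and $s^2_\rho(\mathbf x)$ be the mean and variance of the output at $\mathbf x$ under $\pi_\rho$. Define
$$
\mathcal R(M,N)=\mathbb E\,\ell\big(f^{\rm ens}(\mathbf x),y\big),\qquad R(\rho)=\mathbb E\,\ell\big(\mu_\rho(\mathbf x),y\big),\qquad V(\rho)=\tfrac12\mathbb E\big[\ell''(\mu_\rho(\mathbf x),y)\,s_\rho^2(\mathbf x)\big].
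$$
The expectations include the test pair $(\mathbf x,y)$ and, if they are random, the training data. Let $M^*$ be any minimizer of $\mathcal R(M,N)$ over $1\le M\le\bar\rho N$.

**Theorem 2 (Risk $\mathcal R$).** *The functions $R$ and $V$ are $C^\infty$. In parts 2 and 3 assume that $\ell(\cdot,y)$ is convex.*

1. ***(Scaling law)*** *Uniformly in $1\le M\le\bar\rho N$,*
$$\mathcal R(M,N)=R(M/N)+\frac{V(M/N)}M+O\Big(\frac1N+\frac1{M^2}\Big).\tag{4}$$
*An independent ensemble of any size $M$ satisfies the same formula with $M/N$ replaced by $0$.*
2. ***(Square-root regime)*** *Suppose that $R(\rho)>R(0)$ on $(0,\bar\rho]$, that $R'(0)>0$, and that $V(0)>0$. Then*
$$M^*=\sqrt{\frac{V(0)}{R'(0)}\,N}+O(N^{1/4}),\qquad \mathcal R(M^*,N)=R(0)+2\sqrt{\frac{V(0)R'(0)}N}+O(1/N).$$
3. ***(Linear regime)*** *Suppose that $R_*:=\min_{[0,\bar\rho]}R<R(0)$. Then every limit point of $M^*/N$ is a minimizer of $R$, so $M^*\asymp N$. Moreover, $\mathcal R(M^*,N)=R_*+O(1/N)$, whereas independent ensembles of all sizes have risk at least $R(0)-O(1/N)$.*

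Parts 2 and 3 leave out only degenerate cases: $R'(0)=0$, $V(0)=0$, or a tie between $\rho=0$ and another minimizer.

The theorems explain the decline at large $M$. Dependence between the models contributes only $O(1/N)$ to (4). The decline comes from a shift of their common mean, of order $M/N$.

In the square-root regime the optimal excess risk is $2V(0)/M^*$ to leading order. Hence the best EE performs like an independent ensemble of exactly half its size. For $L\ge2$ it does so with $1+O(N^{-1/2})$ times the parameters of one network.

The range $M=O(N)$ is the natural one for rule (2). With the square loss, the Hessian of $\mathcal L$ in $c$ has mean eigenvalue of order $M/N$. A fixed positive readout rate therefore exceeds the stability limit once $M/N$ is large.

The proofs are in Sections A and B. They treat the models as the vertices of an extra layer, whose incoming weights are the modulations $u^L$. Training then becomes a local computation on a layered weighted graph. We show that its outcome depends, up to $O(1/N)$, only on the weighted degrees of the graph.

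## 5 Examples

In this section $\ell(f,y)=\frac12(f-y)^2$. The proofs are in Section C.

**The square-root regime.** Let $L\ge2$. Suppose that at initialization $u^{L-1}$ is centered, $b^L=0$ and $c_j\sim\mathcal N(0,\sigma^2)$. Use the same batch, with label vector $\mathbf y$, in all $T\ge2$ steps. At initialization put
$$\varphi_{\alpha j}=\phi(v^L_{\alpha j}z^L_{\alpha j}),\qquad\Sigma(\mathbf x,\mathbf x')=\lim_{N\to\infty}\mathbb E\,\varphi_{\alpha j}(\mathbf x)\varphi_{\alpha j}(\mathbf x').$$
Let $\hat\Sigma=(\Sigma(\mathbf x_b,\mathbf x_{b'})/B)_{b,b'}$ have eigenvalues $\lambda_j$, and let $\mathbf k(\mathbf x)=(\Sigma(\mathbf x,\mathbf x_b)/B)_b$.

**Proposition 3.**

1. ***(All layers trained)*** *Let the readout and any other groups be trained at a common rate $\eta$. Suppose that $\mathbb E[y\,\mathbf k(\mathbf x)^\top\mathbf y]>0$, that is, a small kernel step lowers the test risk. Then for every $\bar\rho$, the hypotheses of Theorem 2(2) hold if first $\sigma>0$ and then $\eta>0$ are chosen small enough.*
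2. ***(Any training length)*** *Let only the readout be trained, at rate $\eta>0$, and put $p(\lambda)=1-(1-\eta\lambda)^T$. Then*
$$\partial_\rho\mu_\rho(\mathbf x)\big|_{\rho=0}=\mathbf k(\mathbf x)^\top J(\hat\Sigma)\,\mathbf y,\qquad J(\lambda)=\sum_j\lambda_j\,p[\lambda,\lambda,\lambda_j],$$
*where the brackets denote the second divided difference. Suppose also that the risk is measured on the training set, that $\eta\max_j\lambda_j<1$, $\hat\Sigma\mathbf y\ne0$ and $\sigma>0$. Then Theorem 2(2) applies for small enough $\bar\rho$.*

**The linear regime.** Let $\mathbf x$ be uniform on the sphere of radius $\sqrt d$, and let $y=g(\theta\cdot\mathbf x)$ for an unknown unit vector $\theta$. With $Z\sim\mathcal N(0,1)$, assume that $g$ is bounded, $\mathbb Eg(Z)=0$ and $g_1:=\mathbb E[Zg(Z)]\ne0$. Let $\mathcal E_k$ be the smallest value of $\frac12\mathbb E(g(Z)-P(Z))^2$ over polynomials $P$ of degree at most $k$. It is positive for every $k$.

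Take $L=1$ and a nonconstant tame $\phi$ with $\phi,\phi'$ bounded, such as tanh. Initialize $v=1$, draw $u$ and $b$ from $\mathcal N(0,1)$, and let $c_j=\pm1/d$ with random signs.

**Proposition 4.** *For every $\varepsilon>0$ there is a $T$ such that the following hold for each $k\ge1$ and all large $d$.*

1. ***(Embedded ensemble)*** *A schedule of $T$ steps on fresh batches of size $\lceil d\log d\rceil$ gives $R(1)\le\varepsilon$.*
2. ***(Independent ensembles)*** *Every schedule that uses at most $d^{k+1/2}$ samples, with any number of steps and any readout scale, gives $R(0)\ge\mathcal E_k-\varepsilon$.*

For $\varepsilon<\mathcal E_1/2$ and $\bar\rho\ge1$, the schedule of part 1 is therefore in the linear regime. It uses the known device of one feature-learning step followed by a linear fit (Ba et al., 2022; Damian et al., 2022). Here the summed gradients of the models supply the required step size, with learning rates that do not grow with $N$.

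## 6 Conclusion

We have proved a scaling law for embedded ensembles in the number of models and the width. It implies that, outside degenerate cases, the optimal number of models grows either as $\sqrt N$ or as $N$. In the second case weight sharing improves on independent training.

The results concern smooth activations and a fixed number of steps. They do not cover ReLU, training to convergence, or the collective regime. The comparison with independent ensembles is made in parametrization (1), at hyperparameters that do not depend on the width. Finally, we construct $\pi_\rho$ by comparing systems of different sizes, and we do not give closed equations for it at general depth.

# Supplementary Material

## A Embedded Ensembles on Weighted Graphs

### A.1 Setup

Fix a large constant $K$. Take disjoint vertex sets $\mathcal V_1,\dots,\mathcal V_{L+1}$, called *layers*, each of size at most $KN$. The first $L$ layers consist of neurons and the last consists of models. An *edge* is any pair of vertices in consecutive layers. A *profile* $\tau$ assigns a number $\tau_e\in[0,K/N]$ to each edge.

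Every edge carries a weight $A_e$. The first preactivations are as in (1), and
$$z^{l+1}_{\alpha j}=\sum_{i\in\mathcal V_l}A_{ij}h^l_{\alpha i}+b^{l+1}_j,\qquad f_\alpha=\sum_{j\in\mathcal V_L}A_{j\alpha}h^L_{\alpha j}.$$
Here $h^l_{\alpha j}=u^l_{\alpha j}\phi(v^l_{\alpha j}z^l_{\alpha j})$ for $l<L$, and $h^L_{\alpha j}=c_j\phi(v^L_{\alpha j}z^L_{\alpha j})$.

Initially $A_e=a_e:=\sqrt{\tau_e}\,\xi_e$. The $\xi_e$ are independent. They are standard Gaussian between neurons and have the law of $u^L_{\alpha j}$ on edges to models. Edge weights are updated by
$$A_e\leftarrow A_e-\eta\,\tau_e\,\partial\mathcal L/\partial A_e.$$
All other parameters are initialized and updated as before. Three properties follow from the definition.

- **(P1)** With $N'$ neurons per layer and $\tau\equiv1/N'$, this is ensemble (1)–(2) of width $N'$, where $A_{ij}=W_{ij}/\sqrt{N'}$ and $A_{j\alpha}=u^L_{\alpha j}/\sqrt{N'}$.
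- **(P2)** If $\tau_e=0$, then $A_e$ stays zero. Hence different connected components of $\{e:\tau_e>0\}$ train independently.
- **(P3)** The construction is invariant in law under relabeling the vertices within layers.

### A.2 Local variables

In this subsection we regard $a=(a_e)$ and $\tau=(\tau_e)$ as separate coordinates. A *variable* is a function of $(a,\tau)$ and the other initial parameters that is smooth in $(a,\tau)$. Variables come in families indexed by $N$, the layers and a bounded number of vertices. All constants are uniform over the family.

A law of $a$ is *admissible* if two conditions hold. First, the $a_e$ are centered and independent of each other and of the other initial parameters. Second, $\|a_e\|_p\le K_pN^{-1/2}$ for all $p<\infty$.

A *derivative* $\partial$ is a finite, possibly empty, product of operators $\partial/\partial a_e$ and $\partial/\partial\tau_e$. A *monomial* is a finite product of coordinates $a_e$ and $\tau_e$. The *support* of either is the set of edges that occur in it.

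A variable $X$ is *bounded* if $\|\partial X\|_p\le C$ for all derivatives, all $p<\infty$, all profiles and all admissible laws. The constant may depend on $p$, the order of $\partial$ and the sequence $(K_p)$.

An edge set $E$ is *$D$-attached* to a vertex set $S$ if each vertex of $E$ is joined to $S$ by a path of at most $D$ edges of $E$. A bounded variable $X$ is *local at $S$* if there is a constant $D$ with the following property. Every derivative $\partial$, with support $P$, can be written as
$$\partial X=\sum_{\mathfrak m}\mathfrak m\,Y_{\mathfrak m},\tag{5}$$
where the $Y_{\mathfrak m}$ are bounded and the sum runs over monomials of bounded degree whose support $G$ makes $G\cup P$ $D$-attached to $S$.

The degree bound may depend on the order of $\partial$, but $D$ may not. For the empty derivative, (5) holds with $\mathfrak m=1$. A variable local at $S$ is also local at every larger set.

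**Lemma 5.** *If $Y$ is bounded and $\mathfrak m$ is a monomial of bounded degree with support $G$, then $|\mathbb E[\mathfrak mY]|\le CN^{-|G|}$.*

*Proof.* Let $G_1$ be the set of edges whose factor in $\mathfrak m$ is exactly $a_e$. The factor of every other edge of $G$ is $O(1/N)$ in each $L^p$.

For $e\in G_1$, subtracting from $Y$ its value at $a_e=0$ does not change $\mathbb E[\mathfrak mY]$, because $a_e$ is centered. Doing this for each $e\in G_1$ in turn replaces $Y$ by
$$\prod_{e\in G_1}a_e\int_{[0,1]^{G_1}}\Big(\prod_{e\in G_1}\frac{\partial}{\partial a_e}\Big)Y\,\Big|_{a_e\to s_ea_e}\,ds.$$
Each edge of $G_1$ now has the factor $a_e^2$. The rescaled laws are admissible, so Hölder's inequality gives the claim. ∎

**Lemma 6.**

1. *A tame function of boundedly many variables local at $S$ is local at $S$.*
2. *Let $j\in S$, let $i$ range over a layer adjacent to $j$, and let $X_i$ be local at $S\cup\{i\}$. Then $\sum_ia_{ij}X_i$ and $\sum_i\tau_{ij}X_i$ are local at $S$.*

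*Proof.* 1. Boundedness follows from the chain rule and Hölder's inequality. To obtain (5), multiply the expansions of the factors that appear in the chain rule. A union of $D$-attached sets is $D$-attached, and each monomial has boundedly many factorizations.

2. A derivative of $\sum_ia_{ij}X_i$ equals $\sum_ia_{ij}\,\partial X_i$ plus boundedly many terms $\partial'X_i$, in which one factor of $\partial$ has acted on $a_{ij}$.

Expand an even power of $\sum_ia_{ij}\,\partial X_i$. There are $O(N^n)$ index tuples with $n$ distinct entries, and each contributes $O(N^{-n})$ to the expectation by Lemma 5. This proves boundedness. For $\tau_{ij}$ in place of $a_{ij}$, the triangle inequality suffices.

Now insert (5) for $\partial X_i$ and $\partial'X_i$. In each resulting term, the edge $ij$ belongs either to the monomial or to the support of $\partial$. It joins $i$ to $S$, so (5) holds with $D+1$ in place of $D$. Each monomial arises boundedly many times. ∎

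**Lemma 7.** *At every step, $f_\alpha(\mathbf x)$ is local at $\{\alpha\}$.*

*Proof.* We prove the following by induction on the step:

- the parameters $W^1_{\cdot j},b^l_j,c_j$ are local at $\{j\}$;
- the modulations $v^l_{\alpha j}$, and $u^l_{\alpha j}$ for $l<L$, are local at $\{\alpha,j\}$;
- $A_e=a_e+\tau_eY_e$, with $Y_e$ local at the endpoints of $e$.

These hold initially, with $Y_e=0$. Suppose they hold at some step. Then Lemma 6(2) also applies to sums $\sum_iA_{ij}X_i$. Going through the forward pass, $z^l_{\alpha j}$, $h^l_{\alpha j}$ and $\dot h^l_{\alpha j}:=\partial h^l_{\alpha j}/\partial z^l_{\alpha j}$ are local at $\{\alpha,j\}$, and $f_\alpha$ is local at $\{\alpha\}$.

Consider a parameter that enters the network at a neuron $j\in\mathcal V_l$. By backpropagation, its gradient is a batch average of expressions
$$\sum_{j_{l+1}}A_{jj_{l+1}}\cdots\sum_{j_L}A_{j_{L-1}j_L}\sum_\beta A_{j_L\beta}\Big[\ell'(f_\beta,y)\,X_\beta\prod_{m>l}\dot h^m_{\beta j_m}\Big],$$
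with $j_L=j$ when $l=L$. Here $X_\beta$ is the derivative of $h^l_{\beta j}$ in that parameter. There are three cases.

- For a neuron parameter, $X_\beta$ is local at $\{\beta,j\}$.
- For an incoming weight $A_{ij}$, we have $X_\beta=\dot h^l_{\beta j}h^{l-1}_{\beta i}$, which is local at $\{\beta,i,j\}$.
- For a modulation of model $\alpha$, $X_\beta$ is the constant $\mathbf 1_{\beta=\alpha}$ times a variable local at $\{\alpha,j\}$.

Apply Lemma 6(2) to the sum over $\beta$, then to the sum over $j_L$, and so on outwards. The gradient is then local at $\{j\}$, $\{i,j\}$ or $\{\alpha,j\}$, respectively. Finally, the gradient in $A_{j\alpha}$ is a batch average of $\ell'(f_\alpha,y)h^L_{\alpha j}$, which is local at $\{\alpha,j\}$. This closes the induction. ∎

### A.3 Dependence on the profile

Fix a bounded set $S$ of models, called *roots*, and a variable $\Psi$ local at $S$. Substitute $a_e=\sqrt{\tau_e}\,\xi_e$ and put $H(\tau)=\mathbb E\Psi$.

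For a list $P$ of edges, let $H_P$ be the derivative of $H$ in the corresponding coordinates $\tau_e$. Let $\kappa(P)$ be the number of connected components of $P$ that contain no root. Let $D$ be the constant in (5) for $\Psi$. All paths below are simple.

**Proposition 8.** *For lists $P$ of bounded length and all profiles, $H_P=O(N^{-\kappa(P)})$. If $P$ is a path with more than $2D$ edges and at most one root, then $H_P=O(N^{-\kappa(P)-1})$.*

*Proof.* For symmetric $\xi$ and tame $F$,
$$\frac d{d\tau}\mathbb EF(\sqrt\tau\,\xi)=\frac12\int_0^1\mathbb E\big[\xi^2F''(s\sqrt\tau\,\xi)\big]ds=\frac{\mathbb E\xi^2}2\,\mathbb EF''(\sqrt\tau\,\xi^*).$$
Here $\xi^*$ is the zero-bias transform of $\xi$ (Goldstein and Reinert, 1997), defined by the second equality. It is again symmetric, with all moments finite.

Iterating this identity expresses $H_P$ as a bounded linear combination of expectations of $\partial\Psi$ under admissible laws, where each $\partial$ has support $P$. By (5) and Lemma 5,
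$$|H_P|\le C\sum_GN^{-|G|}.$$
The sum is over edge sets $G$ of bounded size such that $G\cup P$ is $D$-attached to $S$. At the cost of a constant, we may take $G$ disjoint from $P$.

There are $O(N^n)$ sets $G$ with $n$ vertices outside $P$ and $S$. Merge the roots into one vertex. Without the edges of $G$, the graph has $1+\kappa(P)+n$ components, and with them it is connected. Hence $|G|\ge n+\kappa(P)$, which proves the first bound.

Now let $P$ be a path with at most one root, and suppose that $|G|=n+\kappa(P)$. Then no edge of $G$ closes a cycle, so the merged graph is a tree of radius at most $D$. This tree contains the path $P$, which forces $|P|\le2D$. For longer paths we therefore have $|G|\ge n+\kappa(P)+1$. ∎

### A.4 The comparison principle

For each vertex and each adjacent layer, consider the sum of $\tau_e$ over the edges from that vertex to that layer. Call the profile *$\rho$-balanced* if this sum is within $K/N$ of $\rho$ when it goes from a neuron of $\mathcal V_L$ to the models, and within $K/N$ of $1$ in all other cases. Balanced profiles form a convex set that is invariant under relabeling.

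**Proposition 9.** *Let $\Psi$ be a tame function of the outputs of the roots. If $\tau$ and $\tau'$ are $\rho$-balanced profiles on the same layers, then $H(\tau)-H(\tau')=O(1/N)$.*

*Proof.* We repeatedly use the following elementary fact.

> **(∗)** Suppose that $O(N)$ numbers $\theta_w$ are each $O(1/N)$ and have sum $O(1/N)$. Suppose that numbers $Q_w$ are each $O(\epsilon)$ and differ pairwise by $O(\epsilon/N)$. Then $\sum_w\theta_wQ_w=O(\epsilon/N)$.

Let $v$ be a non-root endpoint of a path $P$. Let $\tilde v$ be a non-root vertex outside $P$, in the same layer as $v$. Write $\tilde P$ for the path with $v$ replaced by $\tilde v$, and $\tilde\tau$ for the profile with these two vertices exchanged.

By (P3), $H_{\tilde P}(\tau)=H_P(\tilde\tau)$. Interpolating along the balanced profiles $\tau^s=s\tau+(1-s)\tilde\tau$ gives
$$H_P(\tau)-H_{\tilde P}(\tau)=\int_0^1\sum_w\theta_w\,\big(H_{P+vw}-H_{P+\tilde vw}\big)(\tau^s)\,ds,\qquad\theta_w=\tau_{vw}-\tau_{\tilde vw}.\tag{6}$$
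On each layer adjacent to $v$, the $\theta_w$ satisfy the hypothesis of (∗). They still do after boundedly many are omitted.

*Step 1. If the other endpoint of $P$ is its only root, then $H_P-H_{\tilde P}=O(1/N)$ on all balanced profiles.*

We use downward induction on the length of $P$. For length $2D+1$, both terms are $O(1/N)$ by Proposition 8. For a shorter path, split the sum in (6).

- Boundedly many $w$ lie in $P$ or $S$, and each contributes $O(1/N)$.
- For every other $w$, the edge $\tilde vw$ is a component without roots. Hence $H_{P+\tilde vw}=O(1/N)$, and these terms sum to $O(1/N)$.
- For the same $w$, the numbers $H_{P+vw}$ are $O(1)$. Within a layer they differ by $O(1/N)$, by the induction hypothesis. By (∗) they contribute $O(1/N)$.

*Step 2. Let $P$ contain no root. Let $P'$ be obtained by replacing its other endpoint with a non-root vertex of the same layer, outside $P$ and different from $\tilde v$. Then, on all balanced profiles,*
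$$(H_P-H_{P'})-(H_{\tilde P}-H_{\tilde P'})=O(N^{-2}).$$

We again use downward induction. Length $2D+1$ is covered by Proposition 8. For a shorter path, subtract (6) for $P'$ from (6) for $P$. The integrand becomes $\sum_w\theta_w(Q_w-\tilde Q_w)$, where
$$Q_w=H_{P+vw}-H_{P'+vw},\qquad\tilde Q_w=H_{P+\tilde vw}-H_{P'+\tilde vw}.$$

- If $w$ lies in $P$ or $P'$, no edge touches a root. Hence $Q_w$ and $\tilde Q_w$ are $O(1/N)$.
- If $w$ is a root, then $Q_w=O(1/N)$ by Step 1. Also $\tilde Q_w=O(1/N)$, because $P$ and $P'$ remain components without roots.
- For all other $w$, both terms of $\tilde Q_w$ have two components without roots, so $\tilde Q_w=O(N^{-2})$. The $Q_w$ are $O(1/N)$, and within a layer they differ by $O(N^{-2})$ by the induction hypothesis.

The first two cases involve boundedly many $w$, so they contribute $O(N^{-2})$. The third contributes $O(N^{-2})$ by (∗).

*Step 3.* Put $\theta=\tau-\tau'$. Its entries are $O(1/N)$, and so are its row and column sums between any two adjacent layers. It suffices to show that $\sum_e\theta_eH_e=O(1/N)$ at every balanced profile.

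The edges at a given root contribute $O(1/N)$, by Step 1 and (∗). For the remaining edges between two given layers, fix one such edge $i_0j_0$. Step 2 gives
$$H_{ij}=H_{ij_0}+H_{i_0j}-H_{i_0j_0}+O(N^{-2}).$$
Multiply by $\theta_{ij}$ and sum. The remainder contributes $O(N^2\cdot N^{-1}\cdot N^{-2})=O(1/N)$.

Each of the three main terms is $O(1/N)$ and does not depend on one of the two indices. Summing $\theta_{ij}$ over that index gives $O(1/N)$, and the other index takes $O(N)$ values. These terms therefore contribute $O(1/N)$ as well. ∎

## B Proofs of Theorems 1 and 2

Write $h(M,N)=\mathbb E\psi(\mathbf f_1)$, and let $\Delta$ be the forward difference in $M$. We first show that, for each fixed $j$,
$$\Delta^jh(M,N)=O(N^{-j})\qquad\text{uniformly in }1\le M\le\bar\rho N.\tag{7}$$
Add models $\beta_1,\dots,\beta_j$, and give the edges of $\beta_k$ the profile value $s_k/N$. For $s\in\{0,1\}^j$, properties (P1) and (P2) give $H=h(M+\sum_ks_k,N)$. Hence
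$$\Delta^jh(M,N)=N^{-j}\int_{[0,1]^j}\sum_{i_1,\dots,i_j\in\mathcal V_L}H_{(i_1\beta_1,\dots,i_j\beta_j)}\,ds.$$
There are $O(N^n)$ tuples with $n$ distinct entries, and each has $\kappa=n$. Proposition 8 now gives (7).

**Proof of Theorem 1.**

*1. (Joint limit)* Fix $\rho\in[0,\bar\rho]$, and put $M_N=\lfloor\rho N\rfloor+1$ and $h_N=h(M_N,N)$. For $2N\le N'\le4N$, compare two profiles on the same layers:

- the ensemble with $M_{N'}$ models and width $N'$;
- the disjoint union of the ensembles $(M_N,N)$ and $(M_{N'}-M_N,\,N'-N)$, with the root in the first.

Both are $\rho$-balanced, so Proposition 9 gives $|h_{N'}-h_N|\le C/N$. Every $N'\ge2N$ can be reached from $N$ by steps with ratio in $[2,4]$. Thus $|h_{N'}-h_N|\le2C/N$ for all $N'\ge2N$. It follows that $h_N$ converges to a limit $h(\rho)$ with error $O(1/N)$, uniformly in $\rho$. Taking $\rho=M/N$ and using (7), we obtain $h(M,N)=h(M/N)+O(1/N)$.

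By Lemma 7, all moments of $\mathbf f_1$ are bounded. Its laws are therefore tight, and the limits just found determine a unique weak limit $\pi_\rho$. Uniform integrability gives $h(\rho)=\pi_\rho(\psi)$.

*2. (Independence)* Take $q$ disjoint copies of the ensemble $(M,N)$. Place the $q$ roots either all in the first copy or one in each copy. After relabeling, these are two $M/N$-balanced profiles on the same layers. In the second, the roots are independent by (P2). Proposition 9 and part 1 give the claim.

*3. (Smoothness)* A $j$-th difference with step $m$ is a sum of $m^j$ unit-step $j$-th differences. Passing to the limit in (7), the $j$-th difference of $h(\rho)$ with step $s$ is $O(s^j)$ on bounded intervals. So $h$ is continuous, and all its distributional derivatives are bounded on bounded intervals. Hence $h\in C^\infty[0,\infty)$.

Using (7) with $j=2$ and then part 1, for $m\le N$,
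$$N\Delta h(1,N)=\frac Nm\big(h(1+m,N)-h(1,N)\big)+O\Big(\frac mN\Big)=h'(0)+O\Big(\frac mN+\frac1m\Big).$$
Taking $m=\lfloor\sqrt N\rfloor$ proves (3). ∎

**Proof of Theorem 2.** All the estimates above are uniform over bounded data, so they can be averaged over the data. In particular, $R$ and $V$ are smooth.

*1. (Scaling law)* Condition on the data, and put $\rho=M/N$ and $\delta=f^{\rm ens}(\mathbf x)-\mu_\rho(\mathbf x)$. Expand $\delta^p$ as an average over $p$-tuples of models. By Theorem 1(2), $\mathbb E\delta^p$ is within $O(1/N)$ of its value for $M$ i.i.d. draws from $\pi_\rho$. That value is $0$ for $p=1$, is $s_\rho^2(\mathbf x)/M$ for $p=2$, and is $O(M^{-2})$ for $p\ge3$.

Expand $\ell(\mu_\rho+\delta,y)$ to third order in $\delta$. By tameness, the remainder is at most $C(\delta^4+\delta^{2p})$ for some $p\ge2$. This gives (4). For an independent ensemble, repeat the argument using Theorem 1(1) with $M=1$.

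For the remaining parts, Jensen's inequality and Theorem 1(1) give
$$\mathcal R(M,N)\ge R(M/N)-O(1/N).\tag{8}$$
The same argument bounds the risk of every independent ensemble below by $R(0)-O(1/N)$.

*2. (Square-root regime)* Let $M_\circ=\sqrt{NV(0)/R'(0)}$. For $M=O(\sqrt N)$, formula (4) becomes
$$\mathcal R(M,N)=R(0)+R'(0)\frac MN+\frac{V(0)}M+O\Big(\frac1N+\frac1{M^2}\Big).\tag{9}$$
Taking $M=\lceil M_\circ\rceil$ shows that $\mathcal R(M^*,N)\le R(0)+O(N^{-1/2})$. The hypotheses give $R(\rho)\ge R(0)+c_0\rho$ on $[0,\bar\rho]$ for some $c_0>0$. So (8) forces $M^*=O(\sqrt N)$.

For fixed $M$, Theorem 1 shows that $\mathcal R(M,N)$ converges to the risk $r(M)$ of an average of $M$ i.i.d. draws from $\pi_0$. By convexity $r$ is nonincreasing, and $r(M)=R(0)+V(0)/M+O(M^{-2})$. Hence $r(M)>R(0)$ for every $M$, and therefore $M^*\to\infty$. Now (9) forces $M^*\asymp\sqrt N$.

In this range the error in (9) is $O(1/N)$. Both claims follow from the identity
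$$R'(0)\frac MN+\frac{V(0)}M=2\sqrt{\frac{V(0)R'(0)}N}+\frac{R'(0)}{NM}(M-M_\circ)^2.$$

*3. (Linear regime)* Let $\rho_*>0$ minimize $R$. Taking $M=\lfloor\rho_*N\rfloor$ in (4) gives $\mathcal R(M^*,N)\le R_*+O(1/N)$. Together with (8), this gives $\mathcal R(M^*,N)=R_*+O(1/N)$ and $R(M^*/N)\to R_*$. ∎

## C Proofs of Propositions 3 and 4

**Proof of Proposition 3.** At initialization, define
$$\mathcal K_{\alpha\beta}(\mathbf x,\mathbf x')=\frac1N\sum_ju^L_{\alpha j}u^L_{\beta j}\,\varphi_{\alpha j}(\mathbf x)\varphi_{\beta j}(\mathbf x'),\qquad(\mathcal KF)_\alpha(\mathbf x)=\frac1B\sum_{\beta,b}\mathcal K_{\alpha\beta}(\mathbf x,\mathbf x_b)F_\beta(\mathbf x_b).$$
Given the previous layer, the preactivations of two models are i.i.d. across neurons, and are Gaussian apart from the bias. The law of large numbers therefore applies layer by layer, and $\mathcal K_{\alpha\alpha}\to\Sigma$ in every $L^p$.

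Since $u^{L-1}$ is centered and $b^L=0$, the features $\varphi_{1j}$ and $\varphi_{2j}$ become independent in the limit. Averaging over $u^L$ first gives $\|\mathcal K_{12}\|_p=O(N^{-1/2})$ and
$$N\,\mathbb E\big[\mathcal K_{12}(\mathbf x,\mathbf x')\mathcal K_{21}(\mathbf x'',\mathbf x''')\big]\to\Sigma(\mathbf x,\mathbf x''')\,\Sigma(\mathbf x',\mathbf x'').\tag{10}$$
If only the readout is trained, the final outputs are
$$f=p(\mathcal K)\mathbf y+(1-\eta\mathcal K)^Tf^{\rm init},\tag{11}$$
where every model has the labels $\mathbf y$. The second term has mean zero, because $c$ is centered and independent of $\mathcal K$.

*1. (All layers trained)* Put $D_M(\eta,\sigma)=N\Delta\,\mathbb Ef_1(\mathbf x)$. Derivatives of $f_1$ in $\eta$ and $\sigma$ are built from the operations of Lemma 6, so they are local at $\{1\}$. The proof of (7) then shows that each fixed derivative of $D_M$ is bounded on $[0,1]^2$, uniformly in $M\le\bar\rho N$. We expand $D_M$ in $\eta$.

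The zeroth-order term vanishes. In the first-order term of $f_1$, the contribution of each other model is odd in $u_1^L$ and has mean zero. So the first-order term of $D_M$ vanishes too.

Now let $\sigma=0$. Then $c=O(\eta)$, and all other parameters move by $O(\eta^2)$. Through second order, the outputs therefore agree with (11), whose $\eta^2$ coefficient is $-\binom T2\mathcal K^2\mathbf y$. The product $\mathcal K_{1\beta}\mathcal K_{\beta\gamma}$ is odd in $u^L_1$ unless $\gamma=1$. By (10),
$$D_M(\eta,\sigma)=-\tbinom T2\eta^2\big(\operatorname{tr}\hat\Sigma\cdot\mathbf k(\mathbf x)^\top\mathbf y+O(\sigma+\eta)+o_N(1)\big).$$
Summing over $M$ and letting $N\to\infty$ gives the same expression for $\partial_\rho\mu_\rho(\mathbf x)$, without the $o_N(1)$. Since $\mu_\rho=O(\eta)$, we have, uniformly on $[0,\bar\rho]$,
$$R'(\rho)=\tbinom T2\eta^2\big(\operatorname{tr}\hat\Sigma\cdot\mathbb E[y\,\mathbf k(\mathbf x)^\top\mathbf y]+O(\sigma+\eta)\big).$$
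Also $V(0)=\frac{\sigma^2}2\mathbb E\Sigma(\mathbf x,\mathbf x)+O(\eta)$. The hypothesis and the Cauchy–Schwarz inequality imply $\operatorname{tr}\hat\Sigma>0$ and $\mathbb E\Sigma(\mathbf x,\mathbf x)>0$. So $R'>0$ on $[0,\bar\rho]$ and $V(0)>0$ for the stated choice of $\sigma$ and $\eta$.

*2. (Any training length)* By (3) it suffices to compare $M=2$ with $M=1$. Expand $(\mathcal K^m\mathbf y)_1$ into products of blocks, and sort them by the number of off-diagonal blocks.

- The product with none gives the value for $M=1$.
- Products with an odd number have mean zero, by the symmetry of $u_2^L$.
- Products with four or more are $O(N^{-2})$.
- The rest are $\mathcal K_{11}^a\mathcal K_{12}\mathcal K_{22}^i\mathcal K_{21}\mathcal K_{11}^{a'}\mathbf y$, with $a+a'+i=m-2$.

By (10), $N$ times the mean of the last product tends to $\operatorname{tr}(\hat\Sigma^{i+1})\,\mathbf k(\mathbf x)^\top\hat\Sigma^{a+a'}\mathbf y$. The sum of $\lambda^{a+a'}\lambda_j^i$ over $a+a'+i=m-2$ is the second divided difference of the $m$-th power at $(\lambda,\lambda,\lambda_j)$. The formula follows by linearity in $p$.

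On the training set, this formula and (11) give
$$R'(0)=-\frac1B\,\mathbf y^\top(1-\eta\hat\Sigma)^T\,\hat\Sigma\,J(\hat\Sigma)\,\mathbf y,\qquad V(0)=\frac{\sigma^2}2\sum_j\lambda_j(1-\eta\lambda_j)^{2T}.$$
Since $p''<0$ on $[0,1/\eta)$, the function $J$ is negative on the spectrum of $\hat\Sigma$. Hence both quantities are positive. ∎

**Proof of Proposition 4.**

*1. (Embedded ensemble)* Take $M=N$, so that $\mathcal R(N,N)\to R(1)$ by (4). In the first step, train only $W^1$, at rate $d^2$. Afterwards train only $u$, at rate $d^2\eta_*$ with $\eta_*=\|\phi\|_\infty^{-2}$.

Put $w_j=W^1_{\cdot j}/\sqrt d$ and $U=(u_{\alpha j})/\sqrt N$. The numbers $\zeta_j=dc_j\sum_\alpha U_{\alpha j}$ are i.i.d. standard Gaussians, independent of $(w,b)$ and of the data. Let $\mathbf h(\mathbf x)=(c_j\phi(w_j\cdot\mathbf x+b_j))_j$. The first step changes $w_j$ by
$$\frac1B\sum_{m=1}^B\Big(\zeta_jy_m-dc_j\big(U^\top U\mathbf h(\mathbf x_m)\big)_j\Big)\,\phi'(w_j\cdot\mathbf x_m+b_j)\,\mathbf x_m.$$
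We have $\mathbb E\|U\|_{\rm op}^4=O(1)$, $\|\mathbf h\|^2=O(N/d^2)$ and $\|\mathbf x_m\|^2=d$. So the part containing $\mathbf h$ has mean square $O(1/d)$, on average over $j$.

Up to a mean square error $O(d/B)$, the other part equals $\zeta_jG_j$, where
$$G_j=\mathbb E_{\mathbf x}\big[g(\theta\cdot\mathbf x)\,\phi'(w_j\cdot\mathbf x+b_j)\,\mathbf x\big].$$
The vector $G_j$ is bounded and lies in the span of $\theta$ and $w_j$. As $d\to\infty$, these two vectors become orthonormal, and the corresponding coordinates of $\mathbf x$ become independent Gaussians in total variation. Put $\bar\phi(t)=\mathbb E\phi(t+Z)$. Since $\mathbb Eg(Z)=0$, we get $G_j-g_1\bar\phi'(b_j)\theta\to0$ in mean square.

The new weights are thus $w_j^+=w_j+g_1\zeta_j\bar\phi'(b_j)\theta+e_j$, where $\frac1N\sum_j\mathbb E\|e_j\|^2\to0$ as $d\to\infty$, uniformly in $N$. Consider the kernels
$$
\begin{aligned}
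\Gamma(\mathbf x,\mathbf x')&=\frac1N\sum_j\phi(w_j^+\cdot\mathbf x+b_j)\,\phi(w_j^+\cdot\mathbf x'+b_j),\\
\Gamma_*(z,z')&=\mathbb E_{\zeta,b}\,\bar\phi\big(b+g_1\zeta\bar\phi'(b)z\big)\,\bar\phi\big(b+g_1\zeta\bar\phi'(b)z'\big).
\end{aligned}
$$
Let $\mathbf x,\mathbf x'$ be fresh independent inputs. The errors $e_j$ are negligible, because $\phi$ is bounded and Lipschitz and $\mathbb E_{\mathbf x}(e\cdot\mathbf x)^2=\|e\|^2$. The Gaussians $w_j\cdot\mathbf x$ and $w_j\cdot\mathbf x'$ have correlation $\mathbf x\cdot\mathbf x'/d\to0$. By the law of large numbers, $\Gamma(\mathbf x,\mathbf x')-\Gamma_*(\theta\cdot\mathbf x,\theta\cdot\mathbf x')\to0$ in mean square, as $N\to\infty$ and then $d\to\infty$.

After the first step, $|f^{\rm ens}|\le\|\phi\|_\infty(dN)^{-1}\sum_j|\zeta_j|$, which is $O(1/d)$ in $L^2$. Each later step is exactly
$$f^{\rm ens}\leftarrow f^{\rm ens}+\frac{\eta_*}B\sum_{m=1}^B\Gamma(\cdot,\mathbf x_m)\big(y_m-f^{\rm ens}(\mathbf x_m)\big).$$
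The kernel is bounded and the batches are fresh, so each step has sampling error $O(B^{-1/2})$ in $L^2$. For fixed $T$ we conclude that
$$\lim_{d\to\infty}R(1)=\tfrac12\big\|(1-\eta_*\Gamma_*)^{T-1}g\big\|^2,$$
where $\Gamma_*$ acts on $L^2(\mathcal N(0,1))$ and $0\preceq\eta_*\Gamma_*\preceq1$.

It remains to show that $\Gamma_*$ is injective, for then the right side tends to zero as $T\to\infty$. The function $\bar\phi$ is bounded, analytic and nonconstant, so the zeros of $\bar\phi'$ are isolated. By continuity, a null vector of $\Gamma_*$ is orthogonal to $z\mapsto\bar\phi(b+sz)$ for all real $b$ and $s$. Hornik (1991, Theorem 1) shows that, for a bounded nonconstant activation, these functions span a dense subspace of $L^2$ of any finite measure. The null vector is therefore zero.

*2. (Independent ensembles)* For $M=1$ and $L=1$, each parameter moves by $O(N^{-1/2})$ in every $L^p$. Taylor's formula and the law of large numbers then give the usual NTK recursion in the limit. Consequently $\mu_0$ is a linear combination of the functions $\Theta^{(i)}(\cdot,\mathbf x_m)$. Here $\mathbf x_m$ runs over the training inputs, and $\Theta^{(i)}$ runs over the limiting NTKs of the five parameter groups.

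We finish with the standard dimension argument (see Hsu, 2021). Let $\mathcal S$ be the span of these functions and of all polynomials of degree at most $k$. It has dimension $O(d^{k+1/2})$ and does not depend on $\theta$. Let $g_\theta^{>}$ be the part of $g(\theta\cdot\mathbf x)$ in spherical harmonics of degree greater than $k$. Then
$$2R(0)\ge\|g^{>}_\theta\|^2-\mathbb E\,\|\mathrm{Proj}_{\mathcal S}\,g^{>}_\theta\|^2.$$
By rotation invariance $R(0)$ does not depend on $\theta$, so we may average over a uniform $\theta$.

The covariance operator of $g_\theta^{>}$ is then a scalar on each space of harmonics. Its trace is bounded, and the spaces involved have dimension at least $c_kd^{k+1}$ for some $c_k>0$. Its norm is therefore $O(d^{-k-1})$, and the projection term is $O(d^{-1/2})$.

Finally, the projection of $g(\theta\cdot\mathbf x)$ onto degrees at most $k$ is a polynomial in $\theta\cdot\mathbf x$. The law of $\theta\cdot\mathbf x$ converges to that of $Z$ in total variation and in all moments. Hence $\|g_\theta^{>}\|^2\to2\mathcal E_k$. ∎
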